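# WHY DOES OPTIMAL COVARIANCE PLACEMENT FORCE SPHERICAL SYMMETRY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariance placement picks the edit direction with the smallest mean squared response. A recent theorem says that this direction also minimizes the expected maximum response, for all targets and all numbers of iid probes, precisely when the whitened probe becomes spherical after a random sign change. The existing proof recovers each projection law from its expected maxima using quantile functions, the Weierstrass approximation theorem and uniqueness for signed measures. We prove the full theorem without these three tools. If two distribution functions differ, a rectangle fits between their graphs, and a power of one quadratic shows that their expected maxima differ too. Beyond basic calculus and integration, the proof uses only the uniqueness theorem for characteristic functions, which the existing proof also uses. The same inequality gives a dimension-free conclusion from finitely many budgets.

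## 1 INTRODUCTION

An editor such as ROME (Meng et al., 2022) must produce a prescribed response at a target while disturbing unrelated inputs as little as possible. The disturbance can be measured by its mean square or by its expected maximum over $M$ probes. Anonymous (2027, Theorems 1 and 10) showed that a spherical symmetry condition decides whether the two criteria agree for every target and budget.

The substantial direction is necessity. Optimality first makes each expected maximum independent of direction. One must then pass from equal expected maxima to equal laws. That implication goes back to Hoeffding (1953), and the existing proof obtains it by solving a moment problem for quantile functions.

We work directly with the graphs of the two distribution functions. Both graphs are nondecreasing, so the region where the first is higher and the region where the second is higher lie at different heights. It is enough to write down a polynomial that is large on part of one region and at most one on the other. No function has to be approximated.

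- **An elementary proof at full strength.** We obtain all three equivalent conditions and uniqueness of the minimizer under the original hypotheses. Atoms, asymmetry and infinite variance are allowed. No result on order statistics, moment problems or normed spaces is invoked.
- **A conclusion from finitely many budgets.** For whitened probes, optimality at budgets $1,\dots,2n+1$ puts all unit absolute projections within Lévy distance $(6/n)^{1/4}$ of one another.

## 2 PROBLEM SETUP

Let $X$ be a random vector in $\mathbb R^p$, $p\ge1$, and let $\|\cdot\|$ be the Euclidean norm. We assume **(A1) integrability:** $\mathbb E\|X\|<\infty$, and **(A2) nondegeneracy:** $\Pr(u^\top X\ne0)>0$ whenever $u\neq0$. With $X_1,X_2,\dots$ iid copies of $X$, the risk at budget $M$ is

$$R_M(z)=\mathbb E\max_{i\le M}|z^\top X_i|.$$

The definition and assumptions give, for real $\lambda$ and unit $u$,

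$$R_M(\lambda z)=|\lambda|R_M(z),\qquad 0<R_M(u)\le M\,\mathbb E\|X\|. \tag{1}$$

We call a random vector $W$ *spherical* if $OW\overset d=W$ for all orthogonal $O$. Throughout, $\varepsilon$ is uniform on $\{-1,1\}$ and independent of $X$.

**Whitened probes.** In the editing problem, an activation $k$ has second-moment matrix $\Sigma$, and the direction $v$ ranges over a subspace with orthonormal basis $B$, where $B^\top\Sigma B\succ0$. Set $L=B(B^\top\Sigma B)^{-1/2}$, $v=Lz$ and $X=L^\top k$. The response $v^\top k$ equals $z^\top X$ and has mean square $\|z\|^2$. Unit gain at a target $k_\star$ reads $a^\top z=1$ with $a=L^\top k_\star$, so covariance placement selects $a/\|a\|^2$. Here $\mathbb E XX^\top=I$, which implies (A1) and (A2).

## 3 WHY OPTIMALITY FORCES SPHERICITY

**Theorem 1** (Covariance sufficiency; Anonymous, 2027, Theorem 10)**.** *Under (A1) and (A2), these statements are equivalent.*

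1. *For all $a\ne0$ and $M\ge1$, the minimum of $R_M$ on $\{z:a^\top z=1\}$ is attained at $a/\|a\|^2$.*
2. *Each $R_M$ equals $c_M\|\cdot\|$ for some $c_M\in(0,\infty)$.*
3. *$\varepsilon X$ is spherical.*

*When they hold, $\gamma a/\|a\|^2$ is the only minimizer of $R_M$ on $\{z:a^\top z=\gamma\}$, for all $a\ne0$, $\gamma\ne0$ and $M\ge1$. When $X\overset d=-X$, item 3 says that $X$ is spherical.*

Section A contains the proof. Under item 1, the risks of two unit directions differ by at most a constant times their squared distance. The risk therefore has zero derivative on the sphere, which gives item 2. The passage to item 3 rests on one inequality.

**Lemma 2** (Rectangle inequality)**.** *Let $Y,Z\ge0$ be integrable, with distribution functions $F,G$, and let $n\ge1$ be an integer. Suppose that iid copies satisfy $\mathbb E\max_{i\le M}Y_i=\mathbb E\max_{i\le M}Z_i$ for $M=1,\dots,2n+1$. If $0\le t_0<t_1$ and $F(t_1)<G(t_0)$, then*

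$$n\,(t_1-t_0)\,\big(G(t_0)-F(t_1)\big)^3\le 6\,\mathbb EZ. \tag{2}$$

If the expected maxima agree at every budget, then $n$ is arbitrary and no rectangle fits between the graphs. All unit absolute projections of $X$ then have the same law, and the characteristic function of $\varepsilon X$ is radial.

Table 1 compares the two proofs. They pass through the same intermediate statements. The saving in the first row is small, and the main simplification is in the second.

Table 1: What each proof of necessity uses.

| Step | Anonymous (2027, Section J.2) | Section A |
|---|---|---|
| Optimality to radial risk | Logarithmic cosine bound, telescoped over ever finer subdivisions of an arc | A quadratic bound, hence zero derivative |
| Radial risk to equal projection laws | Quantile representation; Weierstrass approximation; identification of a signed measure by continuous test functions | One explicit polynomial, integrated between two graphs |
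| Equal projection laws to sphericity | Uniqueness of characteristic functions | The same |

### 3.1 WHAT FINITELY MANY BUDGETS FORCE

A single budget does not imply sphericity (Anonymous, 2027, Section J.5). Since Lemma 2 uses only finitely many budgets, it also limits how far the projection laws can differ when optimality is known only up to some budget.

**Corollary 3** (Finitely many budgets)**.** *Assume (A1) and (A2), let $n\ge1$, and suppose that item 1 holds for $M=1,\dots,2n+1$. Then $c_1=\mathbb E|u^\top X|$ is the same for all unit $u$. With $\delta=(6c_1/n)^{1/4}$,*

$$\Pr(|v^\top X|\le t)\le\Pr(|u^\top X|\le t+\delta)+\delta$$

*for all unit $u,v$ and real $t$. Thus the two laws are within Lévy distance $\delta$. If $\mathbb EXX^\top=I$, then $\delta\le(6/n)^{1/4}$.*

Section B gives the deduction. We do not claim that the rate is sharp.

## 4 RELATED WORK

Theorem 1 is due to Anonymous (2027), whose proof is the only earlier one we know. From it we keep the test point $v/(u^\top v)$, the closing characteristic-function step and the easy implications. That paper also notes that the step from item 1 to item 2 follows from results on Birkhoff–James orthogonality (Koldobsky, 1993; Precupanu, 2013). Its quantitative converse at a fixed budget is a separate theorem, which we do not treat.

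Hoeffding (1953) showed that expected order statistics determine an integrable law. Chan (1967), Konheim (1971) and Pollak (1973) studied determining subfamilies, and Hill & Spruill (1994) treated sparse sequences of maxima through Müntz's theorem. Papadatos (2017) reviews the subject. Mallows (1973) derived sharp bounds on a distribution function from finitely many expected order statistics by reduction to a classical moment problem. Lemma 2 is a cruder bound of that kind with a direct proof. For random vectors, see Vitale (1987) and Molchanov & Turin (2021).

Both devices that we bring to the proof are classical. Taking powers of a function that exceeds one only on a chosen interval is Lebesgue's method for the uniqueness of Fourier coefficients (see Zygmund, 1959, Chapter I), and its version for ordinary polynomials is folklore. The constancy of a function with quadratically small increments is a textbook exercise (Rudin, 1976, Chapter 5, Exercise 1). Our contribution is their use here, in particular the application of Lebesgue's method to the regions between two distribution functions.

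## 5 CONCLUSION

Optimality of covariance placement makes every expected maximum constant on the unit sphere. Equal expected maxima leave no room for a rectangle between the distribution functions of two absolute projections, and equal projection laws give spherical symmetry up to sign. This proves the characterization in its original generality without quantiles or approximation theory. Stopping at a finite budget gives an explicit bound.

## A SELF-CONTAINED PROOF OF THE CHARACTERIZATION

We use two textbook facts from probability. A nonnegative random variable $W$ satisfies $\mathbb EW=\int_0^\infty\Pr(W>t)\,dt$. Two random vectors in $\mathbb R^p$ with the same characteristic function have the same law.

### A.1 THE RECTANGLE INEQUALITY

*Proof of Lemma 2.* Consider the two regions between the graphs,

$$D_+=\{(t,x):t\ge0,\ F(t)<x<G(t)\},\qquad D_-=\{(t,x):t\ge0,\ G(t)<x<F(t)\}.$$

Their areas are at most $\int_0^\infty(1-F)\,dt=\mathbb EY$ and $\int_0^\infty(1-G)\,dt=\mathbb EZ$, respectively. The maxima of $M$ copies have distribution functions $F^M$ and $G^M$, so for $1\le M\le2n+1$,

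$$0=\int_0^\infty(G^M-F^M)\,dt=\iint_{D_+}Mx^{M-1}\,dx\,dt-\iint_{D_-}Mx^{M-1}\,dx\,dt.$$

Hence every polynomial in $x$ of degree at most $2n$ has the same integral over $D_+$ as over $D_-$.

Put $\alpha=F(t_1)$ and $\beta=G(t_0)$. By monotonicity, $D_+$ contains the rectangle $[t_0,t_1]\times(\alpha,\beta)$. No point $(t,x)\in D_-$ has $\alpha<x<\beta$, since $G(t)<x<G(t_0)$ would force $t<t_0$, while $F(t_1)<x<F(t)$ would force $t>t_1$.

Let $h(x)=(x-\alpha)(\beta-x)$. On $(\alpha,\beta)$ we have $h>0$, so $(1+h)^n\ge nh$. On the rest of $[0,1]$ we have $-1\le h\le0$, so $0\le(1+h)^n\le1$. Therefore

$$n(t_1-t_0)\int_\alpha^\beta h\,dx\ \le\ \iint_{D_+}(1+h)^n\,dx\,dt\ =\ \iint_{D_-}(1+h)^n\,dx\,dt\ \le\ \mathbb EZ.$$

Since $\int_\alpha^\beta h\,dx=(\beta-\alpha)^3/6$, this is (2). □

### A.2 THE THREE EQUIVALENT CONDITIONS

*Proof of Theorem 1.* **Item 1 implies item 2.** Fix $M$ and unit vectors $u,v$. If $u^\top v>0$, then $v/(u^\top v)$ is feasible for the target $u$, so $R_M(v)\ge(u^\top v)R_M(u)$. This inequality is trivial if $u^\top v\le0$. By (1),

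$$R_M(u)-R_M(v)\le(1-u^\top v)R_M(u)\le\tfrac12M\,\mathbb E\|X\|\cdot\|u-v\|^2.$$

The same bound holds with $u$ and $v$ exchanged, so $R_M$ has derivative zero along every great circle. Any two unit vectors lie on a great circle when $p\ge2$, and agree up to sign when $p=1$. Thus $R_M$ is constant on the unit sphere, and (1) gives item 2.

**Item 2 implies item 3.** For unit $u,v$, let $F,G$ be the distribution functions of $|u^\top X|$ and $|v^\top X|$. Suppose they differ, say $F(t_0)<G(t_0)$ with $t_0\ge0$. Right continuity gives $t_1>t_0$ with $F(t_1)<G(t_0)$. By item 2 and Lemma 2, inequality (2) then holds for every $n$, which is impossible. So $F=G$.

By scaling, the law of $|z^\top X|$ depends only on $\|z\|$. The same is then true of

$$\varphi(z):=\mathbb E\,e^{iz^\top\varepsilon X}=\mathbb E\cos|z^\top X|.$$

For orthogonal $O$, the vector $O\varepsilon X$ has characteristic function $\varphi(O^\top z)=\varphi(z)$. Hence $O\varepsilon X\overset d=\varepsilon X$.

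**Item 3 implies item 1 and the remaining claims.** By sphericity, $|u^\top X|=|u^\top\varepsilon X|$ has the same law for all unit $u$. So $R_M=c_M\|\cdot\|$, with $0<c_M<\infty$ by (1). Every solution of $a^\top z=\gamma$ has the form $\gamma a/\|a\|^2+w$ with $w\perp a$, and its length is smallest exactly when $w=0$. This gives item 1 and uniqueness at every gain. Finally, $X\overset d=-X$ implies $\varepsilon X\overset d=X$. □

## B PROOF OF THE FINITE-BUDGET BOUND

*Proof of Corollary 3.* The first step of Section A.2 treats each budget separately, so $R_1,\dots,R_{2n+1}$ are constant on the unit sphere. Let $F,G$ be the distribution functions of $|u^\top X|$ and $|v^\top X|$. If $G(t)>F(t+\delta)+\delta$, then $t\ge0$, and Lemma 2 with $t_0=t$ and $t_1=t+\delta$ gives $n\delta^4<6c_1$. This contradicts the definition of $\delta$. If $\mathbb EXX^\top=I$, then $c_1^2\le\mathbb E(u^\top X)^2=1$. □
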